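# A Lower Bound for Extrapolation in the Unconstrained Convex Programming Approach to Linear Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Fang, and Wu approximate a linear semi-infinite program by an unconstrained convex program with a parameter $\mu>0$. For normalized programs of minimax type with an optimal primal density bounded by $e^H$, one solve at $\mu_0$ locates the optimal value in an interval of length $\mu_0H$. We show that, in the worst case, extrapolation needs exponentially many solves to shorten this interval by any fixed fraction $\eta$. Let $H$ be large, let $\mu_0H$ be small, and let $k=\lfloor\exp(\gamma(\mu_0H)^{-1/3})\rfloor$, where $\gamma=\gamma(\eta)>0$. For any $k$ parameters not smaller than $\mu_0$, we construct two programs in three variables whose perturbed solutions and values coincide at these parameters and agree within $e^{-k}$ on $[\mu_0,1]$. Their optimal values differ by at least $(1-\eta)\mu_0H$. The examples depend on $\mu_0$, and no common modulus of continuity is imposed on them. Conversely, for a fixed number $m$ of variables and a fixed coercivity constant, $\exp(O((H/\varepsilon)^{2m-1}))$ exact solves with $\mu\in[1/2,1]$ determine the optimal value within $\varepsilon$.

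**Key words.** semi-infinite programming, entropic perturbation, exponential penalty, extrapolation, lower bounds

## 1. Introduction

Let $T\subset\mathbb R^n$ be compact, let $a:T\to\mathbb R^m$ and $c:T\to\mathbb R$ be continuous, let $b\in\mathbb R^m$, and let $\lambda$ be Lebesgue measure. We consider the following pair of problems.

**Program $(D)$.**
$$\max\ b^Tw\quad\text{s.t.}\quad a(t)^Tw\le c(t)\quad\forall t\in T.$$

**Program $(P)$.**
$$\min\int_Tcx\,d\lambda\quad\text{s.t.}\quad\int_Tax\,d\lambda=b,\quad x\in L_1^+(T,\lambda).$$

Lin, Fang, and Wu [10] add $\mu\int_T x\log x\,d\lambda$ to the objective of $(P)$ and solve the unconstrained dual of the resulting problem. They prove that the cluster points of its solutions, as $\mu\to0$, solve $(D)$. Auslender, Goberna, and López [2] extend this theory to a large family of penalty and smoothing methods.

The difficulty reported in [10] is that the integration over $T$ becomes expensive as $\mu$ decreases. The classical remedy is to stop at some $\mu_0$ and extrapolate the computed results to $\mu=0$; see Fiacco and McCormick [8]. Several results support this idea. Cominetti and San Martín [5] give an expansion of the trajectory of a finite linear program with an exponentially small remainder. Bach [3] obtains every order of accuracy by Richardson extrapolation for smoothed polyhedral problems that are nondegenerate. Chizat et al. [4] use extrapolation in entropic optimal transport. These results rely on asymptotic expansions whose constants depend on the problem.

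In the other direction, Weed [14] gives lower bounds for the entropic penalty in linear programming. They concern the unprocessed solution at one value of $\mu$. Demanet and Townsend [6] and Trefethen [12] quantify the instability of extrapolating general bounded analytic functions. Their lower bounds need not apply to optimal value functions, which are much more special. Indeed, for $m=1$, we shall see that $k$ solves reduce the error by a factor proportional to $k$.

In this paper we show that the situation changes when $m=3$. Within a natural class of programs, no deterministic procedure that sees only the results of the solves can improve appreciably on one solve at $\mu_0$, unless the number of solves is exponential in a power of $1/\mu_0$. We know of no earlier lower bound of this kind for the method.

Section 2 describes the class and the questions. The lower bound is proved in section 3, and an upper bound of the same type in section 4. Section 5 treats one variable, and section 6 collects some remarks.

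## 2. Basic ideas

For $\mu>0$, the unconstrained problem of [10] is the following.

**Program $(D_\mu)$.**
$$\max_{w\in\mathbb R^m}\ b^Tw-\mu\int_Te^{(a(t)^Tw-c(t))/\mu-1}\,d\lambda(t).$$

We write $v(\cdot)$ for optimal values and $w_\mu^*$ for the solution of $(D_\mu)$. The associated primal solution is $x_\mu^*=e^{(a^Tw_\mu^*-c)/\mu-1}$.

We work with programs of minimax type, that is,
$$a(t)=(\alpha(t),1),\qquad b=(0,\dots,0,1),\qquad w=(u,w_m).$$
Given $0<\rho<1$ and $H\ge1$, let $\mathcal C(m,\rho,H)$ be the class of such programs that satisfy three assumptions.

*Assumption (C1) (normalization).* $\lambda(T)=1$, $|c|\le1$, and $|a_j|\le1$ for all $j$.

*Assumption (C2) (coercivity).* $\lambda\{t\mid\alpha(t)^Td\ge\rho\}\ge\rho$ for every unit vector $d\in\mathbb R^{m-1}$.

*Assumption (C3) (primal attainment).* Program $(P)$ has a feasible solution $x^*\le e^H$ with $\int_Tcx^*\,d\lambda=v(D)$.

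Put $\beta=1/\mu$ and
$$\Phi(\theta,\beta)=\int_Te^{\alpha(t)^T\theta-\beta c(t)}\,d\lambda(t),\qquad Z(\beta)=\min_\theta\Phi(\theta,\beta).$$
Gradients and Hessians are always taken with respect to $\theta$. The error bound in the next lemma is standard; compare [14, Proposition 1].

**LEMMA 2.1.** *For a program in $\mathcal C(m,\rho,H)$ and $\beta\ge0$, the eigenvalues of $\nabla^2\Phi(\theta,\beta)$ are at least $\rho^3e^{-\|\theta\|_1-\beta}$. There is a unique minimizer $\theta(\beta)$, and*
$$|\theta(\beta)|\le(2\beta+\log(1/\rho))/\rho,\qquad\rho e^{-\beta}\le Z(\beta)\le e^\beta .$$
*Moreover,*
$$w_\mu^*=\mu\big(\theta(\beta),\,1-\log Z(\beta)\big),\quad v(D_\mu)=-\mu\log Z(\beta),\quad\int_Tcx_\mu^*\,d\lambda=-(\partial_\beta\log\Phi)(\theta(\beta),\beta),\tag{2.1}$$
$$v(D_\mu)-\mu H\le v(D)\le v(D_\mu).\tag{2.2}$$

*Proof.* Assumptions (C1) and (C2) give the Hessian bound, as well as $\Phi(\theta,\beta)\ge\rho e^{\rho|\theta|-\beta}$ and $\Phi(0,\beta)\le e^\beta$. The statements about the minimizer follow. The objective of $(D_\mu)$ is $w_m-\mu e^{\beta w_m-1}\Phi(\beta u,\beta)$, and maximizing it gives (2.1).

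Every feasible $w$ satisfies $Z(\beta)\le\Phi(\beta u,\beta)\le e^{-\beta w_m}$. By (C3) and Jensen's inequality,
$$\Phi(\theta,\beta)\ge e^{-H}\int_Te^{\alpha^T\theta-\beta c}x^*\,d\lambda\ge e^{-H-\beta v(D)}.$$
These two inequalities give (2.2). ∎

All the assumptions of [10] hold in this class. The point $(0,-2)$ is strictly feasible, $e^{\alpha^T\theta(0)}/Z(0)$ is a bounded positive feasible solution of $(P)$, the level sets are bounded by (C2), and $a(t)^Tb=1$.

We define the *output* of a solve to be
$$O(\mu)=\Big(w_\mu^*,\ v(D_\mu),\ \int_Tcx_\mu^*\,d\lambda,\ \max_{t\in T}\big(a(t)^Tw_\mu^*-c(t)\big)\Big).$$
It determines the objective values, the constraint violation, and the complementary slackness, which are the quantities monitored in [10].

An *extrapolation procedure* is any deterministic rule that selects parameters $\mu_i\ge\mu_0$, possibly adaptively, receives the exact outputs $O(\mu_i)$, and returns an estimate of $v(D)$. It knows the class but has no other access to the data. There are three issues.

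(i) How accurate is one solve?

(ii) Can a moderate number of solves do better?

(iii) Does some finite number of solves do better?

For issue (i), (2.2) shows that the estimate $v(D_{\mu_0})-\mu_0H/2$ has error at most $\mu_0H/2$.

For issue (ii), we add to a program one constraint that changes its optimal value but is slack while $\mu\ge\mu_0$. Along the trajectory, the penalty term of this constraint will be a Laurent polynomial in a variable $z=e^{-h\beta}$. Its nonnegative powers can be cancelled by changing the measure carried by harmless constraints. Cancelling the negative powers in this way would require constraints that themselves change the optimal value. We therefore introduce a variable that oscillates with a tiny amplitude, and use constraints in that variable to imitate the negative powers on the range $\mu\ge\mu_0$.

## 3. Main results

Fix $0<\eta<1$ and put $q=\lceil5/\eta\rceil\ge6$. Given $H$ and $\mu_0$, we use the following notation.

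1. $\delta=(30qe^{-H})^{1/(q+1)}$ and $\sigma=8eq\delta$. We take $H$ so large, in terms of $q$, that
$$1\le H/(q+2)\le\log(1/(2\sigma))\le H.\tag{3.1}$$

2. $R$ is the least positive multiple of $q$ for which $h=1/(3R)$ is at most $\mu_0\log(1/(2\sigma))$, and $s=R/q$. When $3q\mu_0H\le1$, this gives
$$\mu_0H/(q+3)\le h\le\mu_0H.\tag{3.2}$$

3. $\ell=\lfloor(s/24)^{1/3}\rfloor$, and
$$L=\ell^2,\quad N=4\ell^3,\quad M=2^\ell,\quad\nu=\lfloor\ell/8\rfloor,\quad K=\tfrac14(4/3)^\nu .$$
Thus $6N\le s$ and $R\le24q(\ell+1)^3$.

4. $X=e^{h\theta_1}$, $Y=e^{\theta_2/M}$, $z=e^{-h\beta}$, and $\xi=z/(z+\sigma)$. If $\mu\ge\mu_0$, then $z\in[2\sigma,1]$ and hence $\xi\in[2/3,1]$.

5. $\Gamma=\{\frac12-\frac14(\zeta+\zeta^{-1})\mid|\zeta|=e^{5/\ell}\}$, a thin ellipse around $[0,1]$.

6. For real Laurent polynomials in $X,Y,z$, the relation $F\preceq F'$ means that all coefficients of $F'-F$ are nonnegative.

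In this section $\mu_0H$ is assumed to be below a threshold that depends only on $q$, so that $\ell$ is large. The letter $C$ denotes absolute constants.

We first construct the oscillation. Let $U(z)=((z+\sigma)/(1+\sigma))^N$.

**LEMMA 3.1.** *There is a real polynomial $\Pi(\xi)$ of degree $L$ with the following properties.*

(a) *$\Pi$ vanishes at $\xi_0=1/(1+\sigma)$, the point corresponding to $z=1$.*

(b) *$|\Pi|\ge4$ on and outside $\Gamma$, and the absolute values of the coefficients of $\Pi$ sum to at most $6^L$.*

(c) *$U(z)\Pi(\xi)$ is a polynomial in $z$, and $-M^{-2}U\preceq U\Pi\preceq M^{-2}U$.*

*Proof.* Let $p(\xi)=\cos(\ell\arccos(1-2\xi))$ be the shifted Chebyshev polynomial, and put
$$\Pi=\big((p-p(\xi_0))/12\big)^\ell .$$
Part (a) is clear. On and outside $\Gamma$ we have $|p|\ge\sinh5>74$. The absolute values of the coefficients of $p$ sum to $p(-1)\le6^\ell$. This gives (b).

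For (c), let $\mathsf B$ be the Bernstein operator of degree $4\ell^2$. It maps the polynomials of degree at most $\ell$ into themselves. Let $f$ be such a polynomial, and let $\|\cdot\|$ be the maximum norm on $[0,1]$. With $\xi=(1-\cos\phi)/2$,
$$\frac{d^2f}{d\phi^2}=\xi(1-\xi)f''+\tfrac12(\cos\phi)f'.$$
The inequalities of Bernstein and Markov [7] bound the left side by $\ell^2\|f\|$ and $|f'|$ by $2\ell^2\|f\|$. Hence $\|\xi(1-\xi)f''\|\le2\ell^2\|f\|$.

For $0<\xi<1$, $y\in[0,1]$, and $r$ between them, we have $|y-r|/(r(1-r))\le|y-\xi|/(\xi(1-\xi))$. Taylor's formula therefore gives
$$|f(y)-f(\xi)-f'(\xi)(y-\xi)|\le2\ell^2\|f\|\,\frac{(y-\xi)^2}{\xi(1-\xi)}.$$
The distribution defining $\mathsf Bf(\xi)$ has mean $\xi$ and variance $\xi(1-\xi)/(4\ell^2)$, so $\|\mathsf Bf-f\|\le\frac12\|f\|$. Thus $\mathsf B$ has an inverse of norm at most $2$ on this space. Since $\mathsf B$ fixes constants, $(p-p(\xi_0))/12=\mathsf Bf$ for some $f$ with $\|f\|\le1/4$. Now
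$$(z+\sigma)^{4\ell^2}\,\mathsf Bf(\xi)=\sum_jf\Big(\frac j{4\ell^2}\Big)\binom{4\ell^2}jz^j\sigma^{4\ell^2-j}.$$
Taking the $\ell$th power proves (c), because $4^{-\ell}=M^{-2}$. ∎

The trajectory of our first program will be
$$X=\bar X(z):=1-\delta+\delta/z,\qquad Y=\bar Y(z):=1+\Pi(\xi).\tag{3.3}$$
Note that $\bar X(1)=\bar Y(1)=1$, and that $|\bar Y-1|\le M^{-2}$ for $z>0$.

**LEMMA 3.2.** *There is a Laurent polynomial $\Psi(Y,z)\succeq0$, with monomials $Y^jz^l$ for $|j|\le M$ and $0\le l\le2N$, such that:*

(a) *$\partial_Y\Psi(\bar Y(z),z)=0$ for all $z>0$;*

(b) *$\Psi(1,1)\le4$;*

(c) *the coefficient of $Y^M$ is $\succeq\frac12U^2$, and at $z=1$ the coefficients of $Y^{M}$ and $Y^{-M}$ are at least $\frac12$;*

(d) *the coefficient of $Y^jz^l$ is at least $\frac12M^{-2}\sigma^{4N}$ for $0\le j\le M$ and $0\le l\le2N$.*

*Proof.* Put $W=U\bar Y$ and $\tau=1-2M^{-2}$. By Lemma 3.1, $W\succeq0$, both $U-\tau W$ and $W-\tau U$ are $\succeq M^{-2}U$, and $U(1)=W(1)=1$. Define
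$$\Psi=U^2+M\sum_{j=1}^{M-1}\frac{\tau^{j-1}}j\Big[U(U-\tau W)Y^j+W(W-\tau U)Y^{-j}\Big]+\tau^{M-1}\big[U^2Y^M+W^2Y^{-M}\big].$$
At $Y=W/U$, the positive powers of $Y$ contribute to $M^{-1}Y\partial_Y\Psi$ the telescoping sum
$$U^2\sum_{j=1}^{M-1}(\tau^{j-1}Y^j-\tau^jY^{j+1})+\tau^{M-1}U^2Y^M=U^2Y=UW.$$
In the same way the negative powers contribute $-W^2/Y=-UW$. This proves (a).

Next, $\Psi(1,1)\le3+4(1+\log M)/M\le4$. Parts (c) and (d) hold because $\tau^M\ge\frac12$ and every coefficient of $U^2$ is at least $(\sigma/2)^{2N}\ge\sigma^{4N}$. ∎

The next lemma trades high powers of $\xi$ for powers of $Y$. It uses the classical expansion of a function in powers of a polynomial, through Hermite's formula [13].

**LEMMA 3.3.** *Let $G(\xi)$ be a real polynomial of degree at most $M-2L$. There is a real polynomial $Q(Y,z)$, of degree at most $M$ in $Y$ and $2L$ in $z$, whose coefficients have absolute value at most*
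$$C^L\sigma^{-2L}\max_\Gamma|G|,$$
*such that $G(\xi)-Q(Y,z)$ is $(Y-\bar Y(z))^2$ times a function that is smooth for $z>0$.*

*Proof.* Divide $\tilde G=(1-\xi)^{2L}G$ by $\Omega(\xi,Y)=(1+\Pi(\xi)-Y)^2$, treating both as polynomials in $\xi$ over $\mathbb R[Y]$. The leading coefficient of $\Omega$ is constant, and no step of the division increases the total degree. Hence the remainder $S(\xi,Y)$ has degree less than $2L$ in $\xi$ and at most $M$ in $Y$.

For complex $Y$ with $|Y|=1$, Lemma 3.1(b) shows that all zeros of $\Omega(\cdot,Y)$ lie inside $\Gamma$, and that $|\Omega|\ge4$ on $\Gamma$. Hermite's formula reads
$$S(\xi,Y)=\frac1{2\pi i}\oint_\Gamma\frac{\tilde G(\zeta)}{\Omega(\zeta,Y)}\cdot\frac{\Omega(\zeta,Y)-\Omega(\xi,Y)}{\zeta-\xi}\,d\zeta .$$
On $\Gamma$ we have $|\zeta|\le2$ and $|1-\zeta|\le2$. The coefficient bound for $\Pi$ then gives $|S|\le C^L\max_\Gamma|G|$ for $|\xi|=|Y|=1$. By Cauchy's estimate, the coefficients of $S$ obey the same bound.

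Take $Q=(1-\xi)^{-2L}S$. The assertions follow from the identity
$$\xi^j(1-\xi)^{-2L}=\sigma^{-2L}z^j(z+\sigma)^{2L-j}.\qquad∎$$

We also need a polynomial version of the familiar function that decays doubly exponentially along a channel; compare [12].

**LEMMA 3.4.** *Given at most $K$ points $\xi_i\in[2/3,1]$, counted with multiplicity, there is a real polynomial $\varphi$ of degree at most $\nu2^{\nu+3}$ that vanishes at them, such that $\xi^\nu$ divides $1-\varphi$ and*
$$|1-\varphi|\le3\min\{1,|2\xi|^\nu\}\ \text{ on }\Gamma,\qquad|\varphi|\le e^{-3K}\ \text{ on }[2/3,1].$$

*Proof.* Put $y=(2\xi)^\nu$, $y_i=(2\xi_i)^\nu$, $J=2^{\nu+2}$, and
$$\varphi=(1-y/J)^J\prod_i(1-y/y_i).$$
Only the two inequalities need proof. Since $y_i\ge4K$, we have $\sum_i1/y_i\le1/4$, so the product over $i$ has modulus at most $e^{|y|/4}$. If $|y|\le1$, then $|1-\varphi|\le e^{5|y|/4}-1\le3|y|$.

Suppose that $\xi\in\Gamma$ and $|y|>1$. Then $\frac12<|\xi|\le1+1/\ell$, $\operatorname{Re}\xi>0$, and $|\operatorname{Im}\xi|\le3/\ell$. Hence $|\arg y|\le7\nu/\ell<\pi/3$ and $r:=|y|/J\le\frac12$. It follows that
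$$|1-y/J|^2\le1-r+r^2\le e^{-r/2},$$
and so $|\varphi|\le e^{-|y|/4}e^{|y|/4}=1$.

On $[2/3,1]$ we have $4K\le y\le J$, and thus $|\varphi|\le e^{-3y/4}\le e^{-3K}$. ∎

**LEMMA 3.5.** *Let $\mathcal Z\subset[2\sigma,1]$ have at most $K/2$ points. There are polynomials $Q_0(z)$ and $Q_1(Y,z)$ with*
$$Q_0\succeq0,\quad\deg Q_0\le s,\quad Q_0(1)\le1,\quad-\tfrac12\Psi\preceq Q_1\preceq\tfrac12\Psi,$$
*such that, for $z>0$,*
$$z^s\bar X^R-Q_0-Q_1=\Delta(z)+(Y-\bar Y)^2\cdot(\text{a smooth function}).$$
*Here $\Delta=\Delta'=0$ on $\mathcal Z$, and $|\Delta|+|z\Delta'|\le\sigma^se^{-2K}$ on $[2\sigma,1]$.*

*Proof.* Write $z^s\bar X^R=Q_0+E$, where $E$ consists of the negative powers of $z$. The properties of $Q_0$ follow from $\bar X\succeq0$ and $\bar X(1)=1$. For $j\ge s$ we have $\binom Rj\delta^j\le(eq\delta)^j=(\sigma/8)^j$. Since $\sigma/z=(1-\xi)/\xi$,
$$E=\sum_{i=1}^{R-s}e_i\Big(\frac{1-\xi}\xi\Big)^i,\qquad0\le e_i\le(\sigma/8)^s8^{-i}.\tag{3.4}$$

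Take $\varphi$ from Lemma 3.4, with double zeros at the points corresponding to $\mathcal Z$. Put $r=\lceil R/\nu\rceil$ and $G=E\,(1-\varphi)^r$. For large $\ell$ we have $r\le s$. Since $\nu r\ge R$, the function $G$ is a polynomial in $\xi$. Its degree is at most $r\nu2^{\nu+3}\le M-2L$.

On $\Gamma$ we have $|1-\varphi|^r\le3^r|2\xi|^i$ for $1\le i\le R$, and $|1-\xi|\le2$. Hence
$$\max_\Gamma|G|\le3^r(\sigma/8)^s\sum_{i\ge1}2^{-i}\le\sigma^s .$$
Let $Q_1$ be the polynomial that Lemma 3.3 assigns to $G$. Since $s\ge6N$ and $\sigma\le\frac12$, its coefficients are bounded by
$$C^L\sigma^{s-2L}\le C^L2^{-N}\sigma^{4N}\le\tfrac14M^{-2}\sigma^{4N}.$$
Lemma 3.2(d) now gives $-\frac12\Psi\preceq Q_1\preceq\frac12\Psi$.

The required identity holds with $\Delta=E\,(1-(1-\varphi)^r)$, which has double zeros on $\mathcal Z$. On $[2\sigma,1]$, (3.4) gives $|E|,|zE'(z)|\le\sigma^s$, and $z\,d\xi/dz=\xi(1-\xi)\le1$. On $[2/3,1]$ we have $|\varphi|\le e^{-3K}$, so Markov's inequality gives $|\varphi'|\le6M^2e^{-3K}$. Therefore
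$$|\Delta|+|z\Delta'|\le CrM^2\sigma^se^{-3K}\le\sigma^se^{-2K},$$
because $K$ grows exponentially with $\ell$. ∎

These lemmas yield the main theorem. Subscripts $A$ and $B$ indicate the program to which a quantity belongs.

**THEOREM 3.6.** *For each $0<\eta<1$ there are $H_0$ and $\gamma>0$ with the following property. Let $H\ge H_0$, $0<\mu_0H\le\gamma$, and*
$$k=\lfloor\exp(\gamma(\mu_0H)^{-1/3})\rfloor .$$
*There is a program $A\in\mathcal C(3,\frac1{60},H)$ such that, for any $\mu_1,\dots,\mu_k\ge\mu_0$, some program $B\in\mathcal C(3,\frac1{60},H)$ satisfies:*

(a) *$O_A(\mu_i)=O_B(\mu_i)$ for $i=1,\dots,k$;*

(b) *$\|O_A(\mu)-O_B(\mu)\|_\infty\le\frac12e^{-k}$ for all $\mu\in[\mu_0,1]$;*

(c) *$v_A(D)-v_B(D)\ge(1-\eta)\mu_0H$;*

(d) *the optimal solution sets of $A$ and $B$ are at distance at least $1-\eta$.*

*Proof.* By (3.2), $\ell$ is at least a constant multiple of $(\mu_0H)^{-1/3}$, the constant depending on $q$. For small $\gamma$, the preceding lemmas therefore apply and $2(k+1)\le K$. Use Lemma 3.5 with $\mathcal Z=\{1,e^{-h/\mu_1},\dots,e^{-h/\mu_k}\}$.

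*Construction.* A Laurent polynomial $F=\sum f_{ijl}X^iY^jz^l\succeq0$ defines a program as follows. For each monomial that occurs, take a closed interval of length $f_{ijl}/F(1,1,1)$, and set
$$a(t)=(ih,\ j/M,\ 1),\qquad c(t)=lh$$
on it. Choose the intervals to be disjoint, and let $T$ be their union. The data are continuous on $T$, $\lambda(T)=1$, and $\Phi=F/F(1,1,1)$.

Define
$$\Lambda=X+\bar X+q^{-1}\bar X^{q+1}X^{-q}+z^{2R}\big(X^R+\bar X^{2R}X^{-R}\big),$$
$$F_A=\Lambda\,(1+2Q_0+\Psi),\qquad F_B=F_A+g,$$
$$g=\frac{z^sX^{R+1}}{R+1}-(Q_0+Q_1)\Big(X-\frac R{R+1}\bar X\Big).$$
The polynomial $F_A$ does not depend on the $\mu_i$. The coefficients of the second term of $g$ are bounded in absolute value by those of $(Q_0+\frac12\Psi)(X+\bar X)$, which is $\preceq\frac12F_A$. Hence $F_B\succeq\frac12F_A$, and the monomials of $F_B$ are exactly those of $F_A$ together with $z^sX^{R+1}$. Let $A$ and $B$ be the programs defined by $F_A$ and $F_B$.

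*Trajectory of $A$.* Direct differentiation gives $\partial_X\Lambda=0$ at $X=\bar X$. By Lemma 3.2(a) and convexity, $\theta_A(\beta)$ is the point (3.3). We may write
$$g=z^s\Big[\frac{X^{R+1}}{R+1}-\bar X^RX+\frac{R\,\bar X^{R+1}}{R+1}\Big]+\big(z^s\bar X^R-Q_0-Q_1\big)\Big(X-\frac R{R+1}\bar X\Big).$$
The square bracket is divisible by $(X-\bar X)^2$. On the curve (3.3), $g$ and its first partial derivatives therefore equal those of $\Delta(z)(X-\frac R{R+1}\bar X)$. For $z\in[2\sigma,1]$ we have $1\le\bar X\le2$ and $|z\bar X'|\le1$. Consequently, at $(\theta_A(\beta),\beta)$,
$$|g|+|\nabla g|+|\partial_\beta g|\ \begin{cases}=0,&z\in\mathcal Z,\\ \le C\sigma^se^{-2K},&z\in[2\sigma,1].\end{cases}\tag{3.5}$$
In particular, the choice $z=1$ shows that the two normalizing constants agree:
$$F_B(1,1,1)=F_A(1,1,1)\le7(4+1/q)<30.\tag{3.6}$$

*Assumptions (C1) and (C2).* The exponents satisfy $|i|\le R+1$, $|j|\le M$, and $-q-1\le l\le2R+s$. This gives (C1). In both programs, Lemma 3.2(c) and (3.6) show that $\alpha(t)$ takes each of the four values $(\pm\frac13,\pm1)$ on a set of measure greater than $\frac1{60}$. For any unit vector $d$, one of these values has $\alpha^Td\ge\frac13$. This gives (C2).

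*Optimal values and Assumption (C3).* The monomial $X^iY^jz^l$ represents the constraint
$$-w_3\ge h(iw_1-l)+jw_2/M .$$

In $A$, the monomials $X$ and $X^{-q}z^{-q-1}$ force $-w_3\ge h\max\{w_1,\ q+1-qw_1\}$. Every monomial of $F_A$ has $i-l\le1$, so $(1,0,-h)$ is feasible. Thus $v_A(D)=-h$, and every optimal solution has $w_1=1$.

In $B$, the monomials $z^sX^{R+1}$ and $X^{-q}z^{-q-1}$ force
$$-w_3\ge h\max\{(R+1)w_1-s,\ q+1-qw_1\}.$$
The right side is minimized only at $w_1=\omega:=(s+q+1)/(R+q+1)$, and $0<\omega\le2/q$. Every monomial of $F_B$ has $i\omega-l\le q+1-q\omega$. Thus $v_B(D)=-h(q+1-q\omega)$, and every optimal solution has $w_1=\omega$. This proves (d). By (3.2),
$$v_A(D)-v_B(D)=hq(1-\omega)\ge\frac{q-2}{q+3}\,\mu_0H\ge(1-\eta)\mu_0H,$$
which proves (c).

In both programs, the interval of $X^{-q}z^{-q-1}$ has length greater than $\delta^{q+1}/(30q)=e^{-H}$.

- In $A$, spread mass $1/(q+1)$ uniformly on this interval. Spread mass $q/(q+1)$ on the interval of $X$, whose length exceeds $1/30$.
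- In $B$, spread mass $(R+1)/(R+q+1)$ uniformly on this interval. Spread mass $q/(R+q+1)$ on the interval of $z^sX^{R+1}$, whose length exceeds $1/(30(R+1))$.

Each density is feasible for $(P)$, is supported on active constraints, and is less than $\max\{e^H,30q\}=e^H$. Hence (C3) holds.

*Outputs.* We first check that the extra constraint does not affect the maximal violation at $w^*_{\mu,A}$ when $\mu\ge\mu_0$. As a function of $\log(1/z)$, $\log\bar X$ is convex and vanishes at $0$. At $z=2\sigma$ it is at most $1/(16eq)$. By (3.1), $\log\bar X\le\log(1/z)/(16eq)$ on $[2\sigma,1]$, and so
$$z^s\bar X^{R+1}\le1\le z^{-1}.$$
The violation of a constraint is $w_3$ plus $\mu$ times the logarithm of its monomial, and $z^{-1}$ occurs in $F_A$. This proves the claim. Part (a) now follows from (2.1), (3.5), and (3.6).

For (b), note that $F_B\succeq\frac12X(1+\frac12U^2Y^M)$. Let $z\in[2\sigma,1]$. Then $U\ge\sigma^N$, and $X,Y^M\ge1/C$ on the unit ball about $\theta_A(\beta)$. The exponent vectors of $X$ and $XY^M$ are $(h,0)$ and $(h,1)$. The eigenvalues of $\nabla^2F_B$ on this ball are therefore at least $h^2\sigma^{2N}/C$. Since $\nabla F_B=\nabla g$ at the center, (3.5) yields
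$$|\theta_B(\beta)-\theta_A(\beta)|\le Ch^{-2}e^{-2K}.$$

At $\theta_A(\beta)$ we have $F_A\ge1$. By (3.5) and (3.6), the values of $\log\Phi$ and of $\partial_\beta\log\Phi$ for the two programs differ there by at most $Ce^{-2K}$. By (C1), these functions are Lipschitz in $\theta$, and the maximal violation is Lipschitz in $w$, with absolute constants. For $\mu\in[\mu_0,1]$, (2.1) thus gives
$$\|O_A(\mu)-O_B(\mu)\|_\infty\le Ch^{-2}e^{-2K}\le e^{-K}\le\tfrac12e^{-k}.\qquad∎$$

This answers issue (ii).

**COROLLARY 3.7.** *Let $\eta,H,\mu_0,k$ be as in Theorem 3.6.*

(a) *The least worst-case error over $\mathcal C(3,\frac1{60},H)$ of an extrapolation procedure with $k$ solves lies between $(1-\eta)\mu_0H/2$ and $\mu_0H/2$.*

(b) *The same lower bound holds for a rule that receives the whole function $O$ on $[\mu_0,1]$, subject to errors of size $e^{-k}$. This remains true if the class is restricted to $T=[0,1]$ and $C^\infty$ data.*

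*Proof.* For (a), run the procedure on $A$, and construct $B$ for the parameters that it selects. It then has the same run on $B$. By Theorem 3.6(c), it errs by at least $(1-\eta)\mu_0H/2$ on one of the two programs. The upper bound follows from (2.2).

For (b), fix one pair $A,B$. In each program, place the intervals end to end in $[0,1]$. Replace each jump of $(a,c)$ by a short smooth transition along the segment joining its two values. The new constraints are convex combinations of old ones, so the feasible sets do not change.

The measure and density inequalities used for (C2) and (C3) were strict, so they survive if the transitions are short enough. As their total length tends to zero, $\Phi$ and its derivatives converge locally uniformly. By Lemma 2.1, the outputs converge uniformly on $[\mu_0,1]$. We obtain two smooth programs whose outputs differ by at most $e^{-k}$, and the rule may be given the same information for both. ∎

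## 4. Recovery of the optimal value

We turn to issue (iii). In this section $m\ge2$, $\kappa\ge2$, and constants depend only on $m$ and $\rho$.

The Hessian in Lemma 2.1 may be exponentially small. The implicit function theorem alone therefore continues $Z$ only into an exponentially thin strip. The following lemma shows that a much larger radius is available away from polynomially many points.

We use Schottky's theorem in the form of Ahlfors [1]: if $f$ is holomorphic on a disc with center $\beta_*$ and omits $0$ and $1$, then
$$\log|f|\le3\big(7+\log^+|f(\beta_*)|\big)\tag{4.1}$$
on the concentric disc of half the radius.

**LEMMA 4.1.** *There is $C_0\ge1$ with the following property. For each program in $\mathcal C(m,\rho,H)$ there is a set $S\subset\mathbb C$ of at most $C_0\kappa^{2m-2}$ points such that, for every $\beta_*\in[1,\kappa]$, $Z$ extends holomorphically to the disc about $\beta_*$ of radius*
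$$r(\beta_*)=\max\big\{e^{-C_0\kappa},\ \tfrac12\min\{1,\operatorname{dist}(\beta_*,S)\}\big\},$$
*and $|Z|\le e^{C_0\kappa}$ there.*

*Proof. Correcting an approximate trajectory.* Fix $C_1$. On the complex ball $|(\theta,\beta)|\le C_1\kappa+1$, the function $\Phi$ and its derivatives of order at most three are bounded by $e^{C\kappa}$. Let $\tilde\theta$ be holomorphic on a disc about $\beta_*$ of radius at most $\frac12$, and real for real $\beta$. Suppose that along its graph
$$|(\tilde\theta,\beta)|\le C_1\kappa,\qquad|\det\nabla^2\Phi|\ge e^{-C_1\kappa},\qquad|\nabla\Phi|\le e^{-C_2\kappa}.\tag{4.2}$$
The inverse Hessian is then bounded by $e^{C\kappa}$. If $C_2$ is large in terms of $C_1$, the map
$$\theta\mapsto\theta-\nabla^2\Phi(\tilde\theta(\beta),\beta)^{-1}\nabla\Phi(\theta,\beta)$$
is a contraction of the ball of radius $e^{-C_2\kappa/2}$ about $\tilde\theta(\beta)$ into itself. Its fixed point is holomorphic in $\beta$. For real $\beta$ it is real, and hence equals $\theta(\beta)$. Thus $Z$ extends to the disc, with $|Z|\le e^{C\kappa}$.

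By Lemma 2.1, the constant function $\tilde\theta=\theta(\beta_*)$ satisfies (4.2) on a disc of radius $e^{-C_0\kappa}$, for suitable constants. It remains to obtain the other radius.

*An algebraic approximation.* Let $\tilde\Phi$ be the Taylor polynomial of $\Phi$ at the origin of degree $d=\lceil C_3\kappa\rceil$. For any fixed $C_1$ and all sufficiently large $C_3$, the difference $\Phi-\tilde\Phi$ and its derivatives of order at most two are bounded by $e^{-d}$ on the above ball.

Let $\beta\in[0,\kappa+1]$. By Lemma 2.1, for large $C_3$ the function $\tilde\Phi(\cdot,\beta)$ is strongly convex on the unit ball about $\theta(\beta)$. It has a unique critical point $\tilde\theta(\beta)$ there, which is real analytic in $\beta$. With $J=\det\nabla^2\tilde\Phi$, we have
$$|\tilde\theta(\beta)|\le C\kappa,\qquad J(\tilde\theta(\beta),\beta)\ge e^{-C\kappa},\tag{4.3}$$
where $C$ is independent of $C_3$.

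The graph of $\tilde\theta$ lies in an irreducible component $\mathcal X$ of $\{\nabla\tilde\Phi=0\}$. This component is a curve, and by Bézout's inequality [9] its degree is at most $d^{m-1}$. Each coordinate $\tilde\theta_j$ therefore satisfies an irreducible polynomial equation in $(\theta_j,\beta)$ of degree at most $d^{m-1}$. Put into $S$ the zeros of the leading coefficients and discriminants of these equations with respect to $\theta_j$. There are $O(d^{2m-2})$ of them.

Next consider those functions among $\theta_1/\kappa,\dots,\theta_{m-1}/\kappa,J$ that are not constant on $\mathcal X$. Add to $S$ the $\beta$-coordinates of the points of $\mathcal X$ at which one of them equals $0$ or $1$. By Bézout's inequality, this adds $O(d^m)=O(d^{2m-2})$ points.

On the disc about $\beta_*$ of radius $\min\{1,\operatorname{dist}(\beta_*,S)\}$, the function $\tilde\theta$ continues holomorphically, with graph in $\mathcal X$. Each of the functions $\tilde\theta_j/\kappa$ and $1/J$ is either constant or omits $0$ and $1$. By (4.1) and (4.3), on the disc of half this radius,
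$$|(\tilde\theta,\beta)|\le C_1\kappa,\qquad|J|\ge2e^{-C_1\kappa},$$
with $C_1$ independent of $C_3$. We may therefore choose $C_3$ last, and large enough for (4.2) to hold. ∎

The proof is completed by the classical chain-of-discs argument; see [12].

**THEOREM 4.2.** *There is $C=C(m,\rho)$ with the following property. Let $\kappa\ge2$, $k\ge\exp(C\kappa^{2m-1})$, and $A,B\in\mathcal C(m,\rho,H)$. Suppose that $v_A(D_\mu)$ and $v_B(D_\mu)$ either coincide at $k$ distinct points of $[1/2,1]$, or differ by at most $e^{-k}$ throughout that interval. Then*
$$|v_A(D)-v_B(D)|\le(H+1)/\kappa .$$

*Proof.* Define $r$ using the union $S$ of the two sets from Lemma 4.1. Put $f=(Z_A-Z_B)/(2e^{C_0\kappa})$, so that $|f|\le1$ on each disc of that lemma. Let $\epsilon(\beta)$ be the supremum of $|f|$ on the disc about $\beta$ of radius $r(\beta)/4$.

Under the first hypothesis, some interval $[\beta_1,\beta_1+e^{-C_0\kappa}/8]$ with $\beta_1\in[1,2]$ contains at least $ke^{-C_0\kappa}/9$ zeros of $f$. Each corresponding Blaschke factor has modulus less than $\frac12$ on the disc of radius $r(\beta_1)/4$. Therefore
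$$\epsilon(\beta_1)\le2^{-ke^{-C_0\kappa}/9}.\tag{4.4}$$
Under the second hypothesis, (2.1) gives $|f|\le e^{-k}$ on $[1,2]$. The two-constants theorem, applied to the upper and lower half-discs about $\beta_1=3/2$, gives $\epsilon(\beta_1)\le e^{-k/2}$. So (4.4) holds in this case too.

The function $r$ is $\frac12$-Lipschitz. If $\beta\le\beta'\le\beta+r(\beta)/8$, the disc defining $\epsilon(\beta')$ lies within distance $r(\beta)/2$ of $\beta$. Hadamard's three-circles theorem then gives $\epsilon(\beta')\le\epsilon(\beta)^{1/2}$.

The number of such steps needed to pass from $\beta_1$ to $\kappa$ is at most
$$1+9\int_1^\kappa\frac{d\beta}{r(\beta)}\le1+9\int_1^\kappa\Big(2+\sum_{p\in S}\min\Big\{e^{C_0\kappa},\frac2{|\beta-\operatorname{Re}p|}\Big\}\Big)d\beta=O(\kappa^{2m-1}).$$
For $C$ large enough, (4.4) thus implies $|Z_A(\kappa)-Z_B(\kappa)|\le\rho e^{-\kappa}$. Both numbers are at least $\rho e^{-\kappa}$, so their logarithms differ by less than $1$. Now apply (2.1) and (2.2) with $\mu=1/\kappa$. ∎

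Together, the two theorems locate a sharp threshold.

**COROLLARY 4.3.** *Fix $0<\eta<1$ and a sufficiently large $H$. For $\mu_0\le\frac12$, let $k^*$ be the least number of solves at parameters $\mu\ge\mu_0$ with which an extrapolation procedure can guarantee error at most $\varepsilon$ on $\mathcal C(3,\frac1{60},H)$. If $\varepsilon\ge\mu_0H/2$, then $k^*\le1$. If $\varepsilon\le(1-\eta)\mu_0H/2$ and $\varepsilon$ is sufficiently small, then*
$$\exp(c_1\varepsilon^{-1/3})\le k^*\le\exp(c_2\varepsilon^{-5}),$$
*where $c_1,c_2>0$ depend only on $\eta$ and $H$.*

*Proof.* The first statement follows from (2.2). For the lower bound, apply Corollary 3.7 with $\eta/2$ in place of $\eta$ and $2\varepsilon/((1-\eta)H)\le\mu_0$ in place of $\mu_0$. For the upper bound, use Theorem 4.2 with $\kappa=(H+1)/\varepsilon$, and return the optimal value of any program in the class that is consistent with the outputs. ∎

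## 5. The one-variable case

For comparison, we show that extrapolation is effective when $m=1$. The argument is the usual Chebyshev estimate from the analysis of the Lanczos method [11].

**PROPOSITION 5.1.** *If two programs in $\mathcal C(1,\rho,H)$ have the same values $v(D_\mu)$ at $\mu=k\mu_0/j$, $j=1,\dots,k$, then their optimal values differ by at most $\mu_0(H+\log4)^2/(4k)$.*

*Proof.* Here $v(D)=\min_Tc$, and by (C3) the minimum is attained on a set of measure at least $e^{-H}$. Write $v_A(D)-v_B(D)=k\mu_0\tau$, where we may assume $\tau\ge0$. In each program, put $y(t)=\exp((v_A(D)-c(t))/(k\mu_0))$.

By (2.1), the two functions $y$ have the same moments up to order $k$. In $A$ we have $0<y\le1$. In $B$ we have $y=e^\tau$ on a set of measure at least $e^{-H}$.

Let $p_k$ be the Chebyshev polynomial of degree $k$ on $[-1,1]$. The polynomial $1+p_k(2y-1)$ is nonnegative for $y\ge0$. Integrating it in both programs gives
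$$2\ge e^{-H}p_k(2e^\tau-1)=e^{-H}\cosh\big(2k\operatorname{arccosh}e^{\tau/2}\big)\ge\tfrac12e^{-H+2k\sqrt\tau}.$$
Hence $\tau\le(H+\log4)^2/(4k^2)$. ∎

## 6. Concluding remarks

1. For three variables, large $H$, and small $\mu_0H$, the interval (2.2) from one solve is nearly the best that an extrapolation procedure can guarantee. Shortening it by a fixed fraction requires a number of solves, or of correct digits, that is exponential in $(\mu_0H)^{-1/3}$.

2. Theorem 3.6 is uniform in $H\ge H_0$, so $H$ may grow like $\log(1/\mu_0)$. It extends to every $m>3$, with $\rho=2^{3-m}/60$, on multiplying $F_A$ and $F_B$ by $\prod_{j=3}^{m-1}\cosh\theta_j$. We do not know whether it holds for $m=2$.

3. The lower bound is a worst-case statement about procedures that see only the outputs. The programs depend on $\mu_0$, and the derivatives of the smooth versions are not uniformly bounded. There is thus no conflict with asymptotic acceleration for a fixed nondegenerate problem, as in [3]. The corresponding question for uniformly smooth data remains open.

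4. The exponents $1/3$ and $5$ in Corollary 4.3 do not match. The correct exponent, and its dependence on $m$, remain to be determined.
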